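\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\xs}{x^{\star}}
\newcommand{\nk}[1]{\|#1\|_{\kappa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\title{Quantization Design for Distributed Optimization with a Message Length Independent of the Network Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a constrained, strongly convex optimization problem on a network whose nodes exchange variables and gradients over fixed-rate channels. Pu, Zeilinger and Jones proved linear convergence for this problem with a number of bits per coordinate that grows with the number of nodes, the local dimension and the condition number $1/\gamma$. We give a deterministic algorithm with fixed-length messages that converges linearly with the constant $1-(1-\varepsilon)\sqrt{\gamma}$, which approaches the optimal constant of unquantized first-order methods as $\varepsilon\to0$. The number of bits per coordinate is independent of the number of nodes and of the dimension. If the local costs are convex, it is also independent of the condition number. For convex local costs on networks of bounded degree, links carrying one bit per coordinate therefore achieve, up to a constant factor, the best worst-case convergence exponent possible with unlimited bandwidth. The design lets each node forecast the size of its own messages and spread this information slightly faster than the iterates can influence one another.
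\end{abstract}

\section{Introduction}

In distributed control, estimation and resource allocation, a large number of sub-systems must solve a common optimization problem by talking to their neighbours. The capacity of a link does not increase when nodes are added elsewhere or when the problem becomes ill-conditioned. It is therefore natural to ask whether messages of one fixed length can sustain fast convergence on all such problems.

Pu, Zeilinger and Jones \cite{PZJ} consider $M$ nodes on a graph of degree $d$. Each node has a constrained variable of dimension at most $\bar m$ and a cost with $L_{\max}$-Lipschitz gradient that depends on the neighbouring variables. The total cost is $\sigma$-strongly convex and has condition number $1/\gamma$. Using quantization intervals that shrink geometrically, they obtain linear convergence with any constant larger than $1-\gamma$, or larger than $\sqrt{1-\sqrt\gamma}$ after acceleration. Their conditions on the number $n$ of bits per coordinate force $2^n>a_2$ and $2^n>a_5$, respectively, in their notation. In both cases this implies
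\begin{equation}\label{eq:old}
n>\log_2\big(M\sqrt{\bar m}\,dL_{\max}/\sigma\big).
\end{equation}

Shrinking intervals go back to Tsitsiklis and Luo \cite{TL}, and were extended to general linearly convergent iterations in \cite{MSL,DEED}. For the gradient method, the fixed-length design of Magn\'usson, Shokri-Ghadikolaei and Li \cite{MSL} uses $\log_2(\sqrt{n_x}/\gamma)+O(1)$ bits per coordinate, where $n_x$ is the dimension of the global variable. Michelusi, Scutari and Lee \cite{ANQ} preserve the iteration complexity of a method with rate constant $\rho$ using $O(\log(1+1/(1-\rho)))$ bits per coordinate. Their code has variable length, and the count is an average. Lin, Kostina and Hassibi \cite{LKH} retain the exact rates of several methods at a finite bit rate, for an unconstrained problem with a single worker and an exact downlink. For average consensus, one bit suffices on every connected graph, with a rate that deteriorates as the network grows \cite{LFXZ}. Accelerated methods with many workers are also known for compressors with a bounded \emph{relative} error \cite{ADIANA,QRZ,TR,Gao}. However, no finite code has a small relative error on all inputs, so such compressors presuppose that a scale is sent exactly \cite{ANQ}. A related obstruction in control was proved by Martins \cite{Martins}.

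We return to the problem of \cite{PZJ} under the same assumptions, and require every message on every link to have a prescribed length. Several of our ingredients are known. The optimizer is the triple momentum method \cite{TMM}, whose proximal version is due to Upadhyaya, Berg Thomsen, Dieuleveut and Taylor \cite{ProxTMM}. Quantization errors are fed back as in \cite{Seide,LKH}, here by a sigma-delta modulator of higher order \cite{DD}. Charging the errors of compressed gradient differences to Bregman divergences is an idea used in \cite{ADIANA,QRZ,Gao}, and quantizers that zoom in and out appear in \cite{BL,CFFZ}. What we add is a local rule for the quantization ranges that has a fixed-length description and yet behaves, over the whole network and the whole run, like a relative-error compressor. We combine it with a matching robustness bound for the optimizer. The contributions are as follows.

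\begin{itemize}
\item Independence of the network size: For $\varepsilon\in(0,\frac12]$ we obtain the rate constant $1-(1-\varepsilon)\sqrt\gamma$ (Theorem~\ref{th:main}). Put $\Lambda=\max\{1,dL_{\max}/L\}$, where $L=\sigma/\gamma$. For $\gamma\le\frac14$ it suffices to send
\[
n=\log_2(\Lambda/\varepsilon)+\tfrac14\log_2(1/\gamma)+O(1)
\]
bits per coordinate and a short header. Neither length depends on $M$ or $\bar m$. The theorem also covers larger $\gamma$.
\item Independence of the condition number: If the local costs are convex, then
\[
n=\log_2(\sqrt d/\varepsilon)+O(1)
\]
suffices. With one gradient evaluation per iteration, the header depends doubly logarithmically on $1/\gamma$. With $O(\log(2/\gamma))$ local evaluations per iteration, it does not depend on $\gamma$ either.
\item One-bit links: For convex local costs and bounded degree, one bit per coordinate per time slot gives the constant $1-\Omega(\sqrt\gamma)$ per slot (Corollary~\ref{co:one}). An example shows that unlimited bandwidth cannot give a constant below $1-2\sqrt\gamma$.
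\end{itemize}

To our knowledge, no earlier fixed-length design for this problem keeps the accelerated rate with a message length independent of $M$. Our absolute constants are not optimized, and local computations are assumed to be exact.

\section{Preliminaries}

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $\Proj_{\mathbb C}$ is the projection onto a closed convex set $\mathbb C$. For a differentiable $\phi$ we write $D_\phi(a,a')=\phi(a)-\phi(a')-\ip{\nabla\phi(a')}{a-a'}$. If $\phi$ is convex with $L_\phi$-Lipschitz gradient, then \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{eq:coco}
\|\nabla\phi(a)-\nabla\phi(a')\|^2\le 2L_\phi D_\phi(a,a').
\end{equation}

Throughout, $0<\sigma\le L$, $\gamma=\sigma/L$, $\varepsilon\in(0,\frac12]$ and
\begin{equation}\label{eq:par}
\kappa=1-(1-\varepsilon)\sqrt\gamma,\qquad q=(1-\varepsilon/2)\sqrt\gamma,\qquad \theta=1-q .
\end{equation}
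Thus $\frac34\sqrt\gamma\le q\le\sqrt\gamma$, $\kappa/2\le\theta<\kappa$ and $\kappa-\theta\ge\varepsilon q/2$. We write $a\lesssim a'$ if $a\le(2/\kappa)^ca'$ for an absolute constant $c$. If $\gamma\le\frac14$ or $\varepsilon=\frac12$, then $\kappa\ge\frac12$ and the hidden factor is absolute. In general $\kappa\ge\varepsilon$.

For a sequence $a=\{a^k\}$ let $(Sa)^k=a^{k-1}$, $\Delta=1-S$ and $\Pi=1-\Delta^3$, so that $(\Pi a)^k=3a^{k-1}-3a^{k-2}+a^{k-3}$. We use the weighted norm
\[
\nk{a}^2=\sum_{k\ge0}\kappa^{-2k}\|a^k\|^2 .
\]
On sequences that vanish for $k<0$, the shift $S$ has norm $1/\kappa$, so $\Delta$ and $\Pi$ have norms $\lesssim1$. A forward shift has norm at most one.

\subsection{Inexact projected triple momentum method}

\begin{assumption}\label{as:f}
The function $f$ is $\sigma$-strongly convex and has an $L$-Lipschitz gradient on the whole space. The set $\mathbb C$ is nonempty, closed and convex.
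\end{assumption}

Let $\xs$ minimize $f$ over $\mathbb C$. Starting from $x^k=y^k=0$ for $k\le0$, consider
\begin{equation}\label{eq:tmm}
\begin{aligned}
\hat y^k&=y^k+\alpha^k,\\
x^{k+1}&=\Proj_{\mathbb C}\Big(\theta x^k+q\hat y^k-\frac q\gamma\Big[\frac1L\nabla f(\hat y^k)+(\Delta^2b)^k\Big]\Big),\\
y^{k+1}&=\theta^2y^k+\frac{q}{1+q}\big((2+\theta)x^{k+1}-\theta^2x^k\big).
\end{aligned}
\end{equation}
The errors $\alpha^k$ and $b^k$ vanish for $k<0$. Without them, (\ref{eq:tmm}) is a projected triple momentum method \cite{TMM,ProxTMM}, tuned for a slightly overestimated Lipschitz constant. The gradient error enters only as a second difference.

\begin{proposition}\label{pr:robust}
Let Assumption~\ref{as:f} hold, let $\alpha$ and $b$ have finitely many nonzero terms, and let $\alpha^0=0$. Then
\[
q^{3/2}\nk{x-\xs}+q^{1/2}\nk{\Delta y}+\nk{\Delta^3y}
+\Big(\frac1L\sum_{k\ge1}\kappa^{-2k}D_f(\hat y^{k-1},\hat y^k)\Big)^{1/2}
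\lesssim\frac{\|\xs\|+\nk\alpha+\nk b}{\varepsilon}.
\]
\end{proposition}

The proof is in Section~\ref{ap:robust}. The last two terms on the left carry no power of $q$, so their gain from the errors does not grow with the condition number. We will choose the transmitted signals accordingly.

\subsection{Fixed-length quantizer}

Let $n\ge4$ and $\delta=2^{3-n}$. Given a range $l>0$ and $v\in\mathbb R^m$ with $\|v\|\le l$, let $Q_l(v)$ round each coordinate towards zero to a multiple of $\delta l/\sqrt m$. Then
\begin{equation}\label{eq:Q}
\|Q_l(v)\|\le\|v\|,\qquad\|Q_l(v)-v\|\le\delta l .
\end{equation}
A receiver who knows $l$ needs only $nm$ bits to recover $Q_l(v)$. Indeed, the absolute values of the $m$ integer multipliers sum to at most $m2^{n-3}$. For each of them, send the sign, the $n-3$ lowest bits, and the quotient by $2^{n-3}$ in unary with a stop bit. The quotients sum to at most $m$, so the length is at most $nm$, and we pad it to $nm$. This is a Golomb--Rice code; grids scaled by the Euclidean norm are used similarly in \cite{QSGD}.

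\section{Distributed optimization with fixed-length messages}

\subsection{Distributed optimization problem}

The nodes $1,\dots,M$ are the vertices of a fixed undirected graph. The set $\N_i$ consists of $i$ and its neighbours, and $d=\max_i|\N_i|$. Node $i$ owns a variable $x_i\in\mathbb R^{m_i}$, a nonempty closed convex set $\mathbb C_i$ and a cost $f_i$ depending on $x_{\N_i}=(x_j)_{j\in\N_i}$. The block of $\nabla f_i$ that belongs to $x_j$ is denoted by $\nabla_jf_i$.

\begin{problem}\label{pb}
\[
\min_x\ f(x)=\sum_{i=1}^Mf_i(x_{\N_i})\qquad\text{s.t.}\quad x\in\mathbb C=\mathbb C_1\times\dots\times\mathbb C_M .
\]
\end{problem}

\begin{assumption}\label{as:fi}
Every $\nabla f_i$ is $L_{\max}$-Lipschitz.
\end{assumption}

As in \cite{PZJ}, the individual $f_i$ need not be convex. We define
\begin{equation}\label{eq:chi}
\Lambda=\max\Big\{1,\frac{dL_{\max}}L\Big\},\qquad
\chi=\begin{cases}\sqrt\Lambda&\text{if every $f_i$ is convex,}\\ \Lambda\gamma^{-1/4}&\text{otherwise.}\end{cases}
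\end{equation}
In the convex case $0\le D_{f_i}\le D_f$, so we may and do take $L_{\max}\le L$. Then $\Lambda\le d$ and $\chi\le\sqrt d$.

\subsection{Qualitative description of the algorithm}

The factor $M$ in (\ref{eq:old}) comes from the use of one interval for all nodes. Every node commits an error proportional to this interval, and the interval must accommodate the effect of all these errors on a single node. We instead make the range of each message proportional to its own size, apart from a small floor. To describe that range with a fixed number of bits, the receiver must know it beforehand up to a bounded factor. This can fail in two ways.

First, a large signal may arrive from a distant part of the network. Each node therefore keeps a \emph{scale}, which is at least a fixed fraction of the previous scales of its neighbours. The fraction is small, so that the sum of the squared scales stays under control. A warning that travels only as fast as the signal is not enough, because it is attenuated at every hop while the signal need not be. We therefore insert an occasional \emph{idle exchange}, in which only the scales move. This lets the warning get ahead.

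Second, a node may generate a large message by itself, for example when its momentum carries it into a constraint. Each node therefore simulates a few exchanges ahead, assuming that all future quantizer outputs are zero, and raises its scale in time.

Finally, the nodes transmit third differences of $y$ and first differences of the gradients, with error feedback. Proposition~\ref{pr:robust} controls these signals, and a small-gain argument closes the loop.

\subsection{Distributed algorithm with local quantization ranges}

Besides $\varepsilon$ and $n$, the design has two integer parameters: a forecast horizon $T\ge1$ and a warm-up length $W\ge0$. Let $P=\lceil1/\varepsilon\rceil$, and let $K$ and $B$ be the smallest powers of two with
\begin{equation}\label{eq:KB}
K\ge32d\Lambda/\kappa,\qquad B\ge\max\{2,\gamma^{-1/(4T)}\}.
\end{equation}
Nodes $i$ and $j\in\N_i$ share an arbitrary initial estimate $g^{\rm init}_{ij}$ of $\nabla_jf_i(0)/L$, for example zero. With $g_i^{\rm init}=(g^{\rm init}_{ij})_{j\in\N_i}$, put
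\[
R_i=\max\Big\{\big\|\tfrac1L\nabla f_i(0)-g_i^{\rm init}\big\|,\
q\Big\|\Proj_{\mathbb C_i}\Big(-\frac q\gamma\sum_{j\in\N_i}g^{\rm init}_{ji}\Big)\Big\|\Big\}.
\]
All nodes know the design parameters and a number $R>0$ with $R\ge\max_iR_i$. The symbol $\lceil a\rceil_R$ denotes the smallest element of $R\cdot2^{\mathbb Z}$ that is at least $a$, with $\lceil0\rceil_R=0$.

The method is stated in Algorithm~\ref{al}. To \emph{transmit} an input $v$ means to replace it by a quantized output $p$ known to both ends, by the rule given below. A node applies the same rule to the block addressed to itself.

\begin{algorithm}
\caption{Distributed algorithm with local quantization ranges}
\label{al}
\begin{algorithmic}
\REQUIRE $x_i^k=y_i^k=0$ for $k\le0$; $\hat y_i^k=\alpha_i^k=0$, $\beta_{ij}^k=0$ and $g_{ij}^k=\hat g_{ij}^k=g_{ij}^{\rm init}$ for $k<0$.
\STATE Perform $W$ idle exchanges.
\FOR{$k=0,1,2,\dots$, at all nodes $i$ and for all $j\in\N_i$}
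\STATE 1: If $k$ is a positive multiple of $P$, perform an idle exchange.
\STATE 2: Variable exchange: transmit $v_i=y_i^k-(\Pi\hat y_i)^k$ to $\N_i$, with output $p_i$.
\STATE 3: Set $\alpha_i^k=p_i-v_i$ and $\hat y_j^k=(\Pi\hat y_j)^k+p_j$.
\STATE 4: Compute $g_{ij}^k=\nabla_jf_i(\hat y^k_{\N_i})/L$.
\STATE 5: Gradient exchange: transmit $v_{ij}=(\Delta g_{ij})^k-(\Pi\beta_{ij})^k$ to $j$, with output $p_{ij}$.
\STATE 6: Set $\beta_{ij}^k=p_{ij}-v_{ij}$ and $\hat g_{ji}^k=\hat g_{ji}^{k-1}+p_{ji}$.
\STATE 7: $x_i^{k+1}=\Proj_{\mathbb C_i}\big(\theta x_i^k+q\hat y_i^k-\frac q\gamma\sum_{j\in\N_i}\hat g_{ji}^k\big)$.
\STATE 8: $y_i^{k+1}=\theta^2y_i^k+\frac q{1+q}\big((2+\theta)x_i^{k+1}-\theta^2x_i^k\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Number all exchanges, including the idle ones, by $t=0,1,\dots$. Let $v_i^t$ and $p_i^t$ be the stacked inputs and outputs of node $i$ in exchange $t$. Both are zero in an idle exchange. Just before sending in exchange $t$, node $i$ computes the following quantities.
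\begin{itemize}
\item The \emph{speed} $\omega_i^t$ is the largest norm among $v_i^t$ and the three latest available terms of each of the sequences
\[
q\Delta x_i,\quad\Delta y_i,\quad\alpha_i,\quad\Delta\hat y_j,\quad\beta_{ij}\qquad(j\in\N_i).
\]
Until $x_i^1$ has been computed, $R_i$ is also included in this maximum.
\item The \emph{forecast} $v_i^{t+\tau|t}$ is the input that node $i$ would have in exchange $t+\tau$ if all outputs of all nodes were zero from exchange $t$ on. Node $i$ obtains it, for $0\le\tau<T$, by running Steps 1--8 on its own. In particular $v_i^{t|t}=v_i^t$.
\item The \emph{level} and the \emph{scale} are, with $r_i^{-1}=R$,
\begin{align}
\lambda_i^t&=\max\Big\{B^{-T}\omega_i^t,\ \max_{0\le\tau<T}(BK)^{-\tau}\|v_i^{t+\tau|t}\|\Big\},\label{eq:level}\\
r_i^t&=\max\Big\{\lceil\lambda_i^t\rceil_R,\ K^{-1}\max_{j\in\N_i}r_j^{t-1}\Big\}.\label{eq:scale}
\end{align}
\end{itemize}
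In every exchange, node $i$ sends the integer $\log_2(r_i^t/r_i^{t-1})$ to its neighbours. To transmit an input $v$ in Step 2 or Step 5, it sets
\begin{equation}\label{eq:range}
l=\max\{\lceil\|v\|\rceil_R,\ K^{-2}r_i^t\},\qquad p=Q_l(v),
\end{equation}
and also sends the integer $\log_2(r_i^t/l)$ and the code of $p$. The two integers form the \emph{header}.

For $T=1$, a node needs one gradient evaluation and one projection per iteration. In general it needs $O(T)$ of each.

The analysis consists of four lemmas. Lemma~\ref{le:equiv} identifies the algorithm with (\ref{eq:tmm}). Lemma~\ref{le:local} limits what can happen at a node in one exchange. Lemma~\ref{le:header} deduces that the header has a fixed length, and Lemma~\ref{le:gain} bounds the quantization errors. The first two lemmas hold when the outputs in the non-idle exchanges are arbitrary vectors.

\begin{lemma}\label{le:equiv}
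The iterates of Algorithm~\ref{al} satisfy (\ref{eq:tmm}) with $b_i^k=\sum_{j\in\N_i}\beta_{ji}^k$. Moreover $\nk b\le\sqrt d\,\nk\beta$, where $\beta^k$ stacks all $\beta_{ij}^k$.
\end{lemma}
\begin{IEEEproof}
Steps 2 and 3 give $\hat y^k=y^k+\alpha^k$. Steps 5 and 6 give $\Delta\hat g_{ij}=\Delta g_{ij}+\Delta^3\beta_{ij}$, and hence $\hat g_{ij}=g_{ij}+\Delta^2\beta_{ij}$ by the initialization. The sum $\sum_{j\in\N_i}g_{ji}^k$ is the $i$-th block of $\nabla f(\hat y^k)/L$. The norm bound is the Cauchy--Schwarz inequality.
\end{IEEEproof}

\begin{lemma}\label{le:local}
Let Assumption~\ref{as:fi} hold and put $\bar p_i^t=\max_{j\in\N_i}\|p_j^t\|$. For all $i$ and $t\ge0$,
\begin{align}
\omega_i^{t+1}&\le K\max\{\omega_i^t,\bar p_i^t\},\label{eq:l1}\\
\|v_i^{t+\tau|t}\|&\le K^\tau\omega_i^t&&(\tau\ge0),\label{eq:l2}\\
\|v_i^{t+\tau|t+1}-v_i^{t+\tau|t}\|&\le K^\tau\bar p_i^t&&(\tau\ge1).\label{eq:l3}
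\end{align}
\end{lemma}

The proof is in Section~\ref{ap:local}.

\begin{lemma}\label{le:header}
Let Assumption~\ref{as:fi} hold and put $\Gamma=(2BK^2)^{2P+1}$. For all $i$ and $t\ge0$ we have $K^{-1}\le r_i^t/r_i^{t-1}\le\Gamma$, and every range (\ref{eq:range}) satisfies $1\le r_i^t/l\le K^2$. Consequently every header fits into a fixed number $H$ of bits, with
\begin{equation}\label{eq:H}
H\le\log_2(1/\varepsilon)+2\log_2\log_2(BK)+7 .
\end{equation}
\end{lemma}

The proof is in Section~\ref{ap:header}.

To work with finite norms, we use the \emph{run truncated at $k_1$}. It agrees with the algorithm before iteration $k_1$ and uses the exact outputs $p=v$ from then on. Speeds, levels and scales keep their definitions. This run is only a device of the analysis. Put
\begin{equation}\label{eq:Theta}
\Theta=\|\xs\|+\Big(d\sum_{i=1}^MR_i^2\Big)^{1/2}+2^{-W}\sqrt M\,R .
\end{equation}

\begin{lemma}\label{le:gain}
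There is an absolute constant $c_1\ge0$ with the following property. Under Assumptions~\ref{as:f} and \ref{as:fi}, in every truncated run the finite quantity $\E=\nk\alpha+\sqrt d\,\nk\beta$ satisfies
\[
\E\le(2/\kappa)^{c_1}\,\frac{\delta\chi}{\varepsilon}\,(\Theta+\E).
\]
\end{lemma}

The proof is in Section~\ref{ap:gain}. The lemma suggests our only condition on the number of bits.

\begin{assumption}\label{as:n}
$n\ge\log_2(\chi/\varepsilon)+(c_1+4)\log_2(2/\kappa)$.
\end{assumption}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:f}, \ref{as:fi} and \ref{as:n} hold. In Algorithm~\ref{al}, every message carrying a vector of dimension $m$ fits into $nm+H$ bits, and every idle message fits into $H$ bits, with $H$ as in (\ref{eq:H}). The iterate $x^k$ is available after at most $W+(2+\varepsilon)k$ exchanges, is feasible for $k\ge1$, and satisfies
\begin{equation}\label{eq:main}
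\|x^k-\xs\|\lesssim\frac{\Theta}{\varepsilon\gamma^{3/4}}\,\big(1-(1-\varepsilon)\sqrt\gamma\big)^k\qquad(k\ge0).
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{le:header} the receivers recover all scales and ranges, and $\|v\|\le l$ holds by (\ref{eq:range}). This gives the message lengths. The number of exchanges and feasibility follow from Steps 1 and 7.

Fix $k_1$ and consider the run truncated at $k_1$. It has the same iterate $x^{k_1}$ as the algorithm. Since $\delta=2^{3-n}$, Assumption~\ref{as:n} makes the factor in Lemma~\ref{le:gain} at most $\frac12$. Hence $\E\le\Theta$. The first variable input is zero, so $\alpha^0=0$. Lemma~\ref{le:equiv} and Proposition~\ref{pr:robust} now give
\[
\kappa^{-k_1}\|x^{k_1}-\xs\|\le\nk{x-\xs}\lesssim q^{-3/2}\Theta/\varepsilon .
\]
The hidden factor does not depend on $k_1$, and $q\ge\frac34\sqrt\gamma$.
\end{IEEEproof}

For $\gamma<1$ and small $\varepsilon$, the constant in (\ref{eq:main}) lies below both $1-\gamma$ and $\sqrt{1-\sqrt\gamma}$, which are the limits of the bounds in \cite{PZJ} as $n\to\infty$. Its own limit $1-\sqrt\gamma$ is optimal for methods that use one gradient of $f$ per iteration. Indeed, after $k$ oracle calls every deterministic first-order method has worst-case relative error at least $\gamma^{1/4}(1-\sqrt\gamma)^k$ in dimension $2k+1$ \cite[Corollary 3]{DT}.

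\begin{remark}
With $g^{\rm init}=0$ and $W=0$, the nodes need to know neither $M$ nor a bound on $\|\xs\|$. It is enough that $R$ bounds the local quantities $\|\nabla f_i(0)\|/L$ and $\mathrm{dist}(0,\mathbb C_i)$. The factor $\sqrt M$ in (\ref{eq:Theta}) is removed by a single warm-up of $W=\lceil\frac12\log_2M\rceil$ exchanges.

In \cite{PZJ} the initial gradients are known exactly to the neighbours and the design uses $\|x^0-\xs\|$. If we likewise take $g^{\rm init}_i=\nabla f_i(0)/L$, then $(\sum_iR_i^2)^{1/2}=q\|\Proj_{\mathbb C}(-\frac q\sigma\nabla f(0))\|$. Comparing with $\xs=\Proj_{\mathbb C}(\xs-\frac q\sigma\nabla f(\xs))$ bounds this by $(2q+q^2/\gamma)\|\xs\|\le3\|\xs\|$. Any positive $R\ge3\|\xs\|$ is then admissible, and the warm-up gives $\Theta\le3\sqrt d\,R$.
\end{remark}

\begin{remark}
The message length still depends on the degree, and for nonconvex local costs it contains the term $\frac14\log_2(1/\gamma)$. We do not know whether either dependence is necessary.
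\end{remark}

\subsection{Distributed algorithm over one-bit links}

Since the messages have a fixed length, they can be spread over several time slots without any loss of synchronization.

\begin{corollary}\label{co:one}
Let Assumptions~\ref{as:f} and \ref{as:fi} hold, and let each link $(i,j)$ carry $\max\{m_i,m_j\}$ bits per slot in each direction. Then the nodes can compute a feasible point within distance $\eta$ of $\xs$ in
\[
O\Big(n_1\Big[W+\frac1{\sqrt\gamma}\log\Big(2+\frac{\Theta}{\gamma\eta}\Big)\Big]\Big)\ \text{slots},\qquad n_1=\log_2(2\chi)+\log_2\log_2(4d).
\]
The error bound decreases with the constant $1-\Omega(\sqrt\gamma/n_1)$ per slot. If the local costs are convex, then $n_1=O(\log(2d))$. All implied constants are absolute.
\end{corollary}
\begin{IEEEproof}
Take $\varepsilon=\frac12$, $T=\max\{1,\lceil\frac14\log_2(1/\gamma)\rceil\}$ and the smallest admissible $n$. Then $\kappa=1-\sqrt\gamma/2$, $B=2$ and $K<128d\Lambda$. Since $\Lambda\le\chi^2$, we get $n+H=O(n_1)$. Every exchange fits into $n+H$ slots, and an iteration has at most three exchanges. Apply Theorem~\ref{th:main}.
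\end{IEEEproof}

\section{Example}

Consider a path with scalar variables and convex local costs, so that $d\le3$. By Corollary~\ref{co:one}, links carrying a single bit per slot give the constant $1-c\sqrt\gamma$ per slot, with one absolute $c>0$ for all $M$ and $\gamma$. The standard chain construction \cite{Nes,Scaman} shows that this order cannot be improved by any amount of bandwidth. We recall the argument.

Let $\gamma<1$, fix a number $t$ of slots, and take $M=t+2$, $\mathbb C_i=\mathbb R$ and
\[
f_i=\frac\sigma2x_i^2+\frac{L-\sigma}8(x_i-x_{i+1})^2\quad(i<M),\qquad f_M=\frac\sigma2x_M^2 .
\]
Add either $x_1$ or $-x_1$ to $f_1$, with the sign known only to node 1. Assumption~\ref{as:f} holds, because the Laplacian of the path has its spectrum in $[0,4]$. Put $\rho=(1-\sqrt\gamma)/(1+\sqrt\gamma)$. The optimality conditions at the nodes $2,\dots,M$ show that $x_i^\star$ is proportional to $\rho^i+\rho^{2M+1-i}$. Hence $\rho|x_i^\star|\le|x_{i+1}^\star|\le|x_i^\star|$.

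The two instances have opposite solutions, and node $M$ cannot distinguish them after $t$ slots. On one of them, any deterministic protocol therefore has error at least
\[
|x_M^\star|\ge\rho^{t+1}\|\xs\|/\sqrt{t+2}.
\]
With $g^{\rm init}=0$ we can take $R=1/L\le\|\xs\|$, so that $\Theta\le(3+\sqrt{t+2})\|\xs\|$. Thus an error bound $C(\gamma)\Theta\tilde\rho^{\,t}$ that holds for all paths must have $\tilde\rho\ge\rho\ge1-2\sqrt\gamma$, even if the messages are real vectors.

\section{Appendix}

\subsection{Proof of Proposition~\ref{pr:robust}}\label{ap:robust}

\begin{IEEEproof}
We use a Lyapunov function of the kind known for the exact method \cite{TMM,ProxTMM}, and keep the dissipation terms in order to absorb the errors.

\emph{Step 1: centred variables.} The function $h=f-\frac\sigma2\|\cdot\|^2$ is convex with $(L-\sigma)$-Lipschitz gradient. For $k\ge0$ put
\[
\xi^k=x^k-\xs,\qquad u^k=\frac q\sigma\big(\nabla h(\hat y^k)-\nabla h(\xs)\big),\qquad e^k=\frac q\gamma(\Delta^2b)^k,\qquad\hat u^k=u^k+e^k .
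\]
The point projected in (\ref{eq:tmm}) is $\theta x^k-\frac q\sigma\nabla h(\hat y^k)-e^k$. Write it as $x^{k+1}+z^{k+1}$, where $z^{k+1}$ is normal to $\mathbb C$ at $x^{k+1}$. The vector $z^\star=-\frac q\sigma\nabla f(\xs)$ is normal to $\mathbb C$ at $\xs$. With $s^k=z^k-z^\star$ for $k\ge1$, we get
\begin{equation}\label{eq:rec}
\xi^{k+1}+s^{k+1}=\theta\xi^k-\hat u^k\qquad(k\ge0).
\end{equation}
We extend $\xi,u,e,\hat u,s$ by zero to earlier indices.

For $k\ge1$, the number $\pi_k=\ip{s^k}{\xi^k}$ is the sum of the nonnegative terms $\ip{z^k}{\xi^k}$ and $-\ip{z^\star}{\xi^k}$. Since $\ip{z^k}{\xi^{k+1}}\le\ip{z^k}{\xi^k}$, it follows that
\begin{equation}\label{eq:normal}
\pi_k\ge0,\qquad\ip{s^k}{\xi^{k+1}}\le\pi_k+\pi_{k+1}.
\end{equation}
Let $\nu=q/(1-q^2)$ and $w^k=\theta((2+\theta)\xi^k-\theta^2\xi^{k-1})$. The coefficients in the update of $y$ sum to one. Together with (\ref{eq:rec}), this gives for $k\ge1$
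\begin{equation}\label{eq:w}
(y^k-\xs)-\theta^2(y^{k-1}-\xs)=\nu w^k,\qquad w^k=2\theta\xi^k-\theta^2(\hat u^{k-1}+s^k).
\end{equation}
Finally, let $\D=\frac{q}{\nu\sigma}D_h=\frac{1-q^2}\sigma D_h$. We have $\frac{q^2(1-\gamma)}{\gamma(1-q^2)}\le(1-\varepsilon/2)^2\le\frac1{1+\varepsilon}$, so (\ref{eq:coco}) implies
\begin{equation}\label{eq:D}
\D(a,a')\ge\frac{1+\varepsilon}2\Big\|\frac q\sigma\big(\nabla h(a)-\nabla h(a')\big)\Big\|^2 .
\end{equation}

\emph{Step 2: one iteration.} For a sequence $a$ put $N_k(a)=\frac12(1-\theta^2)\|a^k\|^2+\frac12\theta^2\|a^k-a^{k-1}\|^2$. Then
\[
\ip{a^k}{a^k-\theta^2a^{k-1}}=\tfrac12\|a^k\|^2-\tfrac12\theta^2\|a^{k-1}\|^2+N_k(a).
\]
Let $k\ge1$. From (\ref{eq:rec}),
\[
2\ip{\hat u^k}{\theta\xi^k}=\theta^2\|\xi^k\|^2+\|\hat u^k\|^2-\|\xi^{k+1}+s^{k+1}\|^2,\qquad
-\ip{\hat u^k}{s^k}=\ip{\xi^{k+1}+s^{k+1}-\theta\xi^k}{s^k}.
\]
Combining these identities with (\ref{eq:w}) and (\ref{eq:normal}) yields
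\begin{align}
\ip{\hat u^k}{w^k}
&\le\ip{\hat u^k}{\hat u^k-\theta^2\hat u^{k-1}}-\ip{s^{k+1}}{s^{k+1}-\theta^2s^k}
-\|\xi^{k+1}\|^2+\theta^2\|\xi^k\|^2-(2-\theta^2)\pi_{k+1}+\theta^2q\pi_k\notag\\
&\le N_k(\hat u)-N_{k+1}(s)-(U_k-\theta^2U_{k-1}),\label{eq:A}
\end{align}
where $U_k=\|\xi^{k+1}\|^2+\pi_{k+1}+\frac12\|s^{k+1}\|^2-\frac12\|\hat u^k\|^2$.

On the other hand, expanding the Bregman divergences and using the first identity in (\ref{eq:w}) shows that
\begin{equation}\label{eq:Bq}
\D(\hat y^k,\xs)-\theta^2\D(\hat y^{k-1},\xs)+J_k=\ip{u^k}{w^k}+\nu^{-1}\ip{u^k}{\alpha^k-\theta^2\alpha^{k-1}},
\end{equation}
where $J_k=(1-\theta^2)\D(\xs,\hat y^k)+\theta^2\D(\hat y^{k-1},\hat y^k)$. By (\ref{eq:D}), $J_k\ge(1+\varepsilon)N_k(u)$. Young's inequality therefore gives
\[
N_k(\hat u)\le(1+\varepsilon/2)N_k(u)+(1+2/\varepsilon)N_k(e)\le(1-\varepsilon/3)J_k+(3/\varepsilon)N_k(e).
\]
Put $V_k=U_k+\D(\hat y^k,\xs)$ for $k\ge0$. From (\ref{eq:A}) and (\ref{eq:Bq}) we obtain, for $k\ge1$,
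\begin{equation}\label{eq:lyap}
V_k-\theta^2V_{k-1}+\frac\varepsilon3J_k+N_{k+1}(s)\le\frac3\varepsilon N_k(e)-\ip{e^k}{w^k}+\nu^{-1}\ip{u^k}{\alpha^k-\theta^2\alpha^{k-1}}.
\end{equation}
By (\ref{eq:D}) and $\|\hat u^k\|^2\le(1+\varepsilon)\|u^k\|^2+(1+1/\varepsilon)\|e^k\|^2$, we also have
\begin{equation}\label{eq:Vlow}
V_k\ge\|\xi^{k+1}\|^2-\|e^k\|^2/\varepsilon\qquad(k\ge0).
\end{equation}
The errors vanish for large $k$. Hence (\ref{eq:lyap}) and (\ref{eq:Vlow}) show that $V_k$, $J_k$, $N_{k+1}(s)$ and $\|\xi^k\|^2$ are $O(\theta^{2k})$. Since $\theta<\kappa$, all sums below converge.

\emph{Step 3: summation.} Define
\[
I=\frac{\|\xs\|+\nk\alpha+\nk b}q,\qquad
Y^2=I^2+q\nk\xi^2+\sum_{k\ge1}\kappa^{-2k}\big(J_k+N_{k+1}(s)\big).
\]
As $q/\gamma\le1/q$, we have $\nk e\lesssim I$. Since $\hat y^0=0$, we have $\|u^0\|\le I$ and $\D(\hat y^0,\xs)\le I^2$. Both $\|s^1\|^2$ and $U_0$ are at most $\|\xi^1+s^1\|^2=\|\theta\xi^0-\hat u^0\|^2\lesssim I^2$. In particular $V_0\lesssim I^2$. The definition of $N_k$ and the bound $1-\theta^2\ge q$ now give
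\[
\nk{\Delta u}+\sqrt q\,\nk u+\nk{\Delta s}\lesssim Y .
\]
Let $\zeta$ be the sequence equal to $\xs$ at $k=0$ and zero elsewhere. Equation (\ref{eq:rec}) reads $\Delta\xi=-S(q\xi+u+e)-s-\zeta$. Applying $\Delta$ once more gives
\begin{equation}\label{eq:d2}
\nk{\Delta^2\xi}\lesssim Y .
\end{equation}

We sum the last two terms of (\ref{eq:lyap}) by parts. Since $0\le\kappa^{-2}-1\le\kappa^{-4}-1\lesssim q$,
\begin{align*}
\Big|\sum_{k\ge0}\kappa^{-2k}\ip{e^k}{w^k}\Big|
&=\frac q\gamma\Big|\sum_{k\ge0}\kappa^{-2k}\ip{b^k}{w^k-2\kappa^{-2}w^{k+1}+\kappa^{-4}w^{k+2}}\Big|\\
&\lesssim I\big(\nk{\Delta^2\xi}+q\nk\xi\big)\lesssim IY .
\end{align*}
The term $k=0$ on the left has absolute value $\lesssim I^2$. Next, $\varepsilon q/2\le1-\theta^2/\kappa^2\le2q$, $\nu\ge q$ and $\alpha^0=0$. Therefore
\begin{align*}
\frac1\nu\Big|\sum_{k\ge1}\kappa^{-2k}\ip{u^k}{\alpha^k-\theta^2\alpha^{k-1}}\Big|
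&=\frac1\nu\Big|\sum_{k\ge1}\kappa^{-2k}\ip{u^k-\theta^2\kappa^{-2}u^{k+1}}{\alpha^k}\Big|\\
&\lesssim I\big(\nk{\Delta u}+q\nk u\big)\lesssim IY .
\end{align*}
Finally, by (\ref{eq:Vlow}),
\begin{align*}
\sum_{k\ge1}\kappa^{-2k}(V_k-\theta^2V_{k-1})&=\Big(1-\frac{\theta^2}{\kappa^2}\Big)\sum_{k\ge0}\kappa^{-2k}V_k-V_0\\
&\ge\frac{\varepsilon q\kappa^2}2\big(\nk\xi^2-\|\xs\|^2\big)-\frac{\nk e^2}\varepsilon-V_0 .
\end{align*}
Multiplying (\ref{eq:lyap}) by $\kappa^{-2k}$ and summing over $k\ge1$ thus gives $\varepsilon Y^2\lesssim I^2/\varepsilon+IY$. Hence $Y\lesssim I/\varepsilon$.

\emph{Step 4: conclusion.} It remains to bound each of the four terms in the proposition by $\lesssim qY$. For the first this follows from the definition of $Y$.

We have $y=Fx$ with $F=\frac q{1+q}(1-\theta^2S)^{-1}(2+\theta-\theta^2S)$. Since $\theta^2/\kappa\le\theta$, the operator $(1-\theta^2S)^{-1}$ has norm at most $1/q$. Moreover,
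\[
\Delta(1-\theta^2S)^{-1}=1-(1-\theta^2)S(1-\theta^2S)^{-1}
\]
has norm at most $1+2/\kappa$. So $F$ has norm $\lesssim1$ and $\Delta F$ has norm $\lesssim q$. From $\Delta x=\Delta\xi+\zeta$ we get $\Delta y=\Delta F\xi+F\zeta$. All these operators commute, so with (\ref{eq:d2})
\[
\nk{\Delta y}\lesssim q\nk\xi+\|\xs\|\lesssim\sqrt q\,Y,\qquad
\nk{\Delta^3y}\lesssim q\nk{\Delta^2\xi}+\|\xs\|\lesssim qY .
\]
For the last term, sum the bound
\[
\frac1LD_f(\hat y^{k-1},\hat y^k)=\frac\gamma{1-q^2}\D(\hat y^{k-1},\hat y^k)+\frac\gamma2\|\Delta\hat y^k\|^2\lesssim q^2\big(J_k+\|\Delta\hat y^k\|^2\big)
\]
and use $\nk{\Delta\hat y}\lesssim\nk{\Delta y}+\nk\alpha\lesssim Y$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{le:local}}\label{ap:local}

\begin{IEEEproof}
We use $q^2/\gamma\le1$ and the nonexpansiveness of projections. Write $g_i^k=(g_{ij}^k)_{j\in\N_i}$. The variable input in iteration $k$ equals
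\begin{equation}\label{eq:vin}
\Delta y_i^k-\alpha_i^{k-1}-2\Delta\hat y_i^{k-1}+\Delta\hat y_i^{k-2}.
\end{equation}
Let $a=\max\{\omega_i^t,\bar p_i^t\}$. We bound the new terms that enter $\omega_i^{t+1}$.
\begin{itemize}
\item Suppose $t$ is the variable exchange of iteration $k$. Then $\|\alpha_i^k\|\le2a$, and $\Delta\hat y_j^k=2\Delta\hat y_j^{k-1}-\Delta\hat y_j^{k-2}+p_j$ has norm at most $4a$. Hence $\|\Delta g_i^k\|\le4\Lambda a+a$, where the last summand accounts for $R_i$ when $k=0$. The next input has norm at most $(5\Lambda+7\sqrt d)a$.
\item Suppose $t$ is the gradient exchange of iteration $k$. Then $\|\beta_{ij}^k\|\le2a$ and
\[
q\|\Delta x_i^{k+1}\|\le q\|\Delta x_i^k\|+\|\Delta\hat y_i^k\|+\sum_{j\in\N_i}\|p_{ji}\|\le(2+d)a .
\]
For $k=0$ the same holds with $R_i$ in place of $q\|\Delta x_i^k\|$. Step 8 gives $\|\Delta y_i^{k+1}\|\le(8+3d)a$. By (\ref{eq:vin}), the next input has norm at most $(12+3d)a$.
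\item Suppose $t$ is idle. Only the input changes, and by (\ref{eq:vin}) its norm is at most $5a$.
\end{itemize}
All these bounds are at most $Ka$, which proves (\ref{eq:l1}). Applying (\ref{eq:l1}) repeatedly to the run whose outputs vanish from exchange $t$ on gives (\ref{eq:l2}).

For (\ref{eq:l3}), compare two runs with different outputs. Let the \emph{discrepancy} before an exchange be the largest norm of a difference between the runs in the current input of node $i$, or in one of the three latest terms of $qx_i$, $y_i$, $\hat y_j$, $g_{ij}$, $\hat g_{ji}$, $\beta_{ij}$, $j\in\N_i$. Let $a$ bound the discrepancy and the differences of the outputs of the nodes in $\N_i$ in this exchange.
\begin{itemize}
\item After a variable exchange, $\hat y_j$ differs by at most $8a$, $g_i$ by at most $8\Lambda a$, and the next input by at most $(8\Lambda+8\sqrt d)a$.
\item After a gradient exchange, $\beta_{ij}$ and $\hat g_{ji}$ differ by at most $2a$, $qx_i$ by at most $(2+2d)a$, $y_i$ by at most $(8+6d)a$, and the next input by at most $(15+6d)a$.
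\item After an idle exchange, the next input differs by at most $8a$.
\end{itemize}
So the next discrepancy is at most $Ka$. The two runs that define the forecasts in (\ref{eq:l3}) have different outputs only in exchange $t$. Their discrepancy is zero before exchange $t$, at most $K\bar p_i^t$ before exchange $t+1$, and at most $K^\tau\bar p_i^t$ before exchange $t+\tau$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{le:header}}\label{ap:header}

\begin{IEEEproof}
We first show that
\begin{equation}\label{eq:grow}
\lambda_i^{t+1}\le BK\lambda_i^t+K\bar p_i^t .
\end{equation}
The bound $\|v_i^{t+\tau|t}\|\le(BK)^\tau\lambda_i^t$ holds for $\tau<T$ by (\ref{eq:level}). It also holds for $\tau=T$, by (\ref{eq:l2}) and $\omega_i^t\le B^T\lambda_i^t$. For $0\le\tau<T$, (\ref{eq:l3}) therefore gives
\[
(BK)^{-\tau}\|v_i^{t+1+\tau|t+1}\|\le(BK)^{-\tau}\big((BK)^{\tau+1}\lambda_i^t+K^{\tau+1}\bar p_i^t\big)\le BK\lambda_i^t+K\bar p_i^t .
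\]
By (\ref{eq:l1}), $B^{-T}\omega_i^{t+1}$ obeys the same bound. This proves (\ref{eq:grow}).

By (\ref{eq:Q}) we have $\|p_j^t\|\le\|v_j^t\|\le\lambda_j^t$. Hence $\lambda_i^{t+1}\le2BK\lambda_j^t$ for some $j\in\N_i$, and we may take $j=i$ if exchange $t$ is idle.

Next we show that $\lambda_i^t\le\Gamma r_i^{t-1}$. Let $t\ge2P+1$. At least one of the $2P+1$ exchanges preceding $t$ is idle. Going back through them, we find a node $j$ at distance at most $2P$ from $i$ with
\[
\lambda_i^t\le(2BK)^{2P+1}\lambda_j^{t-2P-1}.
\]
The scale of $j$ has had time to reach $i$ one exchange earlier: $2P$ applications of (\ref{eq:scale}) give
\[
r_i^{t-1}\ge K^{-2P}r_j^{t-2P-1}\ge K^{-2P}\lambda_j^{t-2P-1}.
\]
The claim follows for these $t$. For $t\le2P$, note that $\lambda_j^0\le\omega_j^0=R_j\le R$ by (\ref{eq:l2}). Thus $\lambda_i^t\le(2BK)^tR$, while $r_i^{t-1}\ge K^{-t}R$, and the claim holds again.

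Since $\Gamma r_i^{t-1}\in R\cdot2^{\mathbb Z}$, we also have $\lceil\lambda_i^t\rceil_R\le\Gamma r_i^{t-1}$. We now prove $r_i^t\le\Gamma r_i^{t-1}$ by induction on $t$. For $t=0$, the second entry in (\ref{eq:scale}) is $R/K$. For $t\ge1$ and $j\in\N_i$, the induction hypothesis and (\ref{eq:scale}) give
\[
K^{-1}r_j^{t-1}\le\Gamma K^{-1}r_j^{t-2}\le\Gamma r_i^{t-1}.
\]
The lower bound $r_i^t\ge r_i^{t-1}/K$ holds because $i\in\N_i$. Every input $v$ of node $i$ satisfies $\|v\|\le\lambda_i^t$, so $K^{-2}r_i^t\le l\le r_i^t$.

The first integer of the header takes at most $1+\log_2(K\Gamma)\le(9/\varepsilon)\log_2(BK)$ values. The second takes at most $1+2\log_2K\le2\log_2(BK)$ values. Encoding each in binary gives (\ref{eq:H}).
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{le:gain}}\label{ap:gain}

\begin{IEEEproof}
In a truncated run, $\alpha$ and $\beta$ have finitely many nonzero terms, and $\alpha^0=0$. By (\ref{eq:Q}) and (\ref{eq:range}), every input $v$ of node $i$ in exchange $t$ and its output $p$ satisfy
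\begin{equation}\label{eq:err}
\|p\|\le\|v\|,\qquad\|p-v\|\le\delta\big(2\|v\|+K^{-2}r_i^t\big).
\end{equation}
After the truncation this is trivially true. Put $X=(\Theta+\E)/\varepsilon$. Lemma~\ref{le:equiv} and Proposition~\ref{pr:robust} give
\begin{equation}\label{eq:use}
\nk{\Delta^3y}^2+\frac1L\sum_{k\ge1}\kappa^{-2k}D_f(\hat y^{k-1},\hat y^k)\lesssim X^2,\qquad
q\nk{\Delta x}+\nk{\Delta y}+\nk{\Delta\hat y}\lesssim\gamma^{-1/4}X .
\end{equation}
Symbols without node indices denote vectors stacked over the network.

\emph{Step 1: the inputs.} The sequences of variable inputs and gradient inputs are
\[
v_\alpha=\Delta^3y-\Pi\alpha,\qquad v_\beta=\Delta g-\Pi\beta .
\]
Since $\hat y^0=0$, we have $\sqrt d\,\|\Delta g^0\|\le\Theta$. Each node belongs to at most $d$ neighbourhoods, so for $k\ge1$ Assumption~\ref{as:fi} gives
\[
d\|\Delta g^k\|^2\le\Lambda^2\|\Delta\hat y^k\|^2 .
\]
If all $f_i$ are convex, we can instead apply (\ref{eq:coco}) to each $f_i$ and add the results:
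\[
d\|\Delta g^k\|^2\le\frac{2\Lambda}LD_f(\hat y^{k-1},\hat y^k).
\]
In either case, (\ref{eq:use}) and (\ref{eq:chi}) yield
\begin{equation}\label{eq:inputs}
\nk{v_\alpha}+\sqrt d\,\nk{v_\beta}\lesssim\chi X .
\end{equation}

\emph{Step 2: the levels.} For $t\ge W$ let $k(t)$ be the iteration that contains exchange $t$. For a sequence indexed by exchanges, write $\nk a^2=\sum_{t\ge W}\kappa^{-2k(t)}\|a^t\|^2$. Forward shifts again have norm at most one, and $\nk v\lesssim\chi X$ by (\ref{eq:inputs}).

An iteration has at most three exchanges, and the terms defining the speed in iteration $k$ have indices between $k-3$ and $k$. The numbers $R_i$ enter only in iteration $0$. Therefore
\begin{align*}
\nk\omega&\lesssim\nk v+q\nk{\Delta x}+\nk{\Delta y}+\nk\alpha+\sqrt d\,\nk{\Delta\hat y}+\nk\beta+\Theta\\
&\lesssim\big(\chi+\sqrt d\,\gamma^{-1/4}\big)X .
\end{align*}
Let $\bar v_i^t=\max_{j\in\N_i}\|v_j^t\|$. Then $\bar p_i^t\le\bar v_i^t$ and $\nk{\bar v}\le\sqrt d\,\nk v$. Telescoping (\ref{eq:l3}) compares a forecast with the actual input:
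\[
\|v_i^{t+\tau|t}\|\le\|v_i^{t+\tau}\|+\sum_{\tau'=0}^{\tau-1}K^{\tau-\tau'}\bar p_i^{t+\tau'}\le K^\tau\sum_{\tau'=0}^{\tau}\bar v_i^{t+\tau'} .
\]
Since $B\ge2$ and $B^{-T}\le\gamma^{1/4}$, it follows that $\lambda_i^t\le\gamma^{1/4}\omega_i^t+\sum_{\tau\ge0}2^{-\tau}\bar v_i^{t+\tau}$. Hence
\[
\nk\lambda\le\gamma^{1/4}\nk\omega+2\sqrt d\,\nk v\lesssim\sqrt d\,\chi X .
\]

\emph{Step 3: the scales.} By (\ref{eq:scale}) and (\ref{eq:KB}),
\begin{equation}\label{eq:r}
\|r^t\|\le2\|\lambda^t\|+\frac{\sqrt d}K\|r^{t-1}\|\le2\|\lambda^t\|+\frac\kappa2\|r^{t-1}\| .
\end{equation}
During the warm-up we have $\lambda_i^t\le\omega_i^t=R_i$. Thus
\[
\|r^{W-1}\|\le4\Big(\sum_iR_i^2\Big)^{1/2}+2^{-W}\sqrt M\,R\le4\Theta .
\]
For $t\ge W$, multiply (\ref{eq:r}) by $\kappa^{-k(t)}$ and use $k(t)\le k(t-1)+1$, with $k(W-1)=0$. The weighted scales then obey a recursion with the factor $\frac12$, and so
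\[
\nk r\le4\nk\lambda+\|r^{W-1}\|\lesssim\sqrt d\,\chi X .
\]

\emph{Step 4: the errors.} A node transmits one input in a variable exchange and at most $d$ inputs in a gradient exchange. By (\ref{eq:err}),
\[
\nk\alpha\le\delta\big(2\nk{v_\alpha}+K^{-2}\nk r\big),\qquad
\nk\beta\le\delta\big(2\nk{v_\beta}+K^{-2}\sqrt d\,\nk r\big).
\]
With (\ref{eq:inputs}) and $K^2\ge d^{3/2}$, this gives $\E\lesssim\delta\chi X$. The hidden factor has the form $(2/\kappa)^{c_1}$ with an absolute constant $c_1$, which is the claim.
\end{IEEEproof}

\end{document}
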